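\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Regularized vector quantile regression]{Regularized vector quantile
regression, from duality to asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We first extend the duality theorem of Carlier, Chernozhukov, De Bie and
Galichon (2020) for regularized vector quantile regression from finitely
supported to integrable data. We then solve the primal and dual problems
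asymptotically as the regularization $\eps$ vanishes, with no specification or
smoothness assumption. When the response has finite conditional entropy, their
common value is computed up to $o(\eps)$. Misspecification enters through the
mutual information between the rank and the regressors, for which we prove a
sharp bound. The primal solution is asymptotically a Gaussian perturbation of
the rank and, for light-tailed regressors, the dual solution recovers the
unregularized regression up to $o(\sqrt\eps)$. For a scalar response, these
results also sharpen the equivalence with shape-constrained quantile
regression.

\smallskip
\emph{Keywords:} vector quantile regression, entropic regularization, duality,
misspecification, mutual information

\smallskip
\emph{JEL Classification:} C21, C61
\end{abstract}
\maketitle

\section{Introduction}

In the method of Koenker and Bassett (1978), the $t$-quantile of a scalar
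response $Y$ given centered regressors $X$ is fitted by
$\alpha_t+\beta_t^\top X$, and the coefficients are the multipliers of a linear
program. Treating all levels at once, with a shape constraint linking them,
leads to\footnote{Multipliers are shown in brackets.}
\begin{align}
\max_{V_t\in[0,1]}\ &\int_0^1\E(V_tY)\dd t\label{shape}\\
s.t.\ &\E(V_t)=1-t\ [\alpha_t],\quad \E(V_tX)=0\ [\beta_t],\quad
t\mapsto V_t\text{ nonincreasing}.\notag
\end{align}
For a response in $\R^d$, let $\nu:=\Law(X,Y)$ and let $\mu$ be a reference law
on $\R^d$. Regularized vector quantile regression (RVQR) is the problem
\begin{align}
P_\eps:=\max_{(U,X,Y)\sim\pi}\ &\E_\pi(U^\top Y)-\eps\KL(\pi|\mu\otimes\nu)
\label{primal}\\
s.t.\ &U\sim\mu\ [\varphi],\quad (X,Y)\sim\nu\ [\psi],\quad
\E_\pi(X|U)=0\ [b],\notag
\end{align}
where $\KL$ is the relative entropy. The case $\eps=0$ is the vector quantile
regression of Carlier, Chernozhukov and Galichon (2016, 2017). After
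elimination of $\psi$, the formal dual of (\ref{primal}) is the minimization of
\begin{equation}\label{dual}
J_\eps(\varphi,b):=\int\varphi\dd\mu+\eps\,\E\log\int
e^{[u^\top Y-\varphi(u)-b(u)^\top X]/\eps}\dd\mu(u).
\end{equation}

Carlier, Chernozhukov, De Bie and Galichon (2020), henceforth CCDG, introduced
RVQR and proved this duality for finitely supported $\mu$ and $\nu$ (their
theorem 6.1). They also showed that (\ref{shape}) has value $P_0$ when $\mu$ is
uniform on $[0,1]$ (their section 4; see also Carlier, Chernozhukov and
Galichon (2017)). Since then, Carlier, Malamut and Sylvestre (2025) have
obtained dual attainment and convergence estimates on compact spaces, for more
general moment constraints. Kato and Wang (2026a) proved attainment for
unbounded data under second moments and a coercivity condition, which holds if
$X$ has all exponential moments. They also found the precise effect of the
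regularization when $\mu$ and $\nu$ are Gaussian, a case where the linear model
is correct. Algorithms are analyzed in Kato and Wang (2026b).

Our purpose is to strengthen the duality theorem of CCDG so that it covers
general data and describes the common value and the solutions. There are three
contributions.

(1) Duality holds, with integrable optimal potentials, for every $\eps\ge0$ and
every integrable $X$ (theorem \ref{thm:dual}). If $\mu$ is uniform on the cube,
$Y$ too need only be integrable.

(2) Suppose that the differential entropies $h(U)$ and $h(Y|X)$ are finite, and
let $U$ denote the rank which solves the unregularized problem. Our main result
(theorem \ref{thm:main}) is
\begin{equation}\label{expansion}
\begin{split}
P_\eps=\min J_\eps=P_0&+\frac{d\eps}{2}\log(2\pi\eps)\\
&-\frac{\eps}{2}\Big(h(U)+h(Y|X)+I(U;X)\Big)+o(\eps).
\end{split}
\end{equation}
The mutual information $I(U;X)$ vanishes under specification. We prove that it
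is always finite, with the sharp bound (theorem \ref{thm:info})
\begin{equation}\label{infointro}
I(U;X)\le h(\E(Y|U))-h(Y|X).
\end{equation}
In particular, the conditional law fitted by vector quantile regression is at
least as close to the truth, in relative entropy, as every linear location
model with log-concave errors.

(3) The solution of (\ref{primal}) is close in total variation to a Gaussian
perturbation of the rank (corollary \ref{coro:gauss}). If $X$ has all
exponential moments, the derivatives of the dual solution reproduce the
unregularized regression up to $o(\sqrt\eps)$ (theorem \ref{thm:coef}).

Without regressors, expansions such as (\ref{expansion}) are known under
various assumptions; see Erbar, Maas and Renger (2015), Conforti and Tamanini
(2021), Pal (2024) and Nenna, Pass, Pegon and Tocquec (2026). One cannot simply
apply them conditionally on $X=x$. The marginal $\Law(U|X=x)$ is an unknown of
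the problem, and under misspecification it has no obvious reason to possess a
density. The key point is that adding noise to $U$ alone preserves mean
independence. This gives a lower bound on $P_\eps$ which is incompatible with a
singular conditional law of $U$.

Several tools are borrowed. The use of Minty's change of variables and
Alexandrov's theorem for entropic transport comes from Carlier, Pegon and
Tamanini (2023), and comparison with a Gaussian kernel from Pal (2024). Block
approximation is due to Carlier, Duval, Peyr\'e and Schmitzer (2017); see also
the quantization method of Eckstein and Nutz (2024). Koml\'os-type arguments
for dual attainment are familiar from martingale transport, as in Beiglb\"ock,
Nutz and Touzi (2017).

Section 2 deals with duality and section 3 with the bound (\ref{infointro}).
Section 4 contains the asymptotic results. Section 5 returns to (\ref{shape}),
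and section 6 gives two examples. Two elementary lemmas are proved in the
appendix.

\section{Duality for integrable data}

\subsection{The primal and dual problems}

Let $X$ take values in $\R^N$ and set $m:=\Law(X)$. We always
assume\footnote{For integrable $X$, the last two conditions in (\ref{hypX}) are
obtained by centering and removing redundant regressors.}
\begin{equation}\label{hypX}
\E|X|<\infty,\qquad \E(X)=0,\qquad \PP(c^\top X=0)<1\ \text{ for all }c\ne0,
\end{equation}
and, for some conjugate exponents $p,p'\in[1,\infty]$,
\begin{equation}\label{hypY}
|u|\in L^p(\mu),\qquad |y|\in L^{p'}(\nu).
\end{equation}
The set of laws admissible in (\ref{primal}) is denoted by $\MI$. It contains
$\mu\otimes\nu$. Since the marginals are fixed, $x$ and $u^\top y$ are
uniformly integrable over $\MI$. Hence $\MI$ is weakly compact and $P_0$ is
finite and attained.

For $(\varphi,b)\in L^1(\mu;\R\times\R^N)$ and $\eps>0$, put
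\[
\psi(x,y):=\eps\log\int e^{[u^\top y-\varphi(u)-b(u)^\top x]/\eps}\dd\mu(u),
\]
so that $J_\eps(\varphi,b)=\int\varphi\dd\mu+\int\psi\dd\nu$. As
$\eps\downarrow0$, $\psi(x,y)$ increases to the $\mu$-essential supremum of
$u^\top y-\varphi(u)-b(u)^\top x$, which defines $\psi$ and $J_0$ for $\eps=0$.
Let a subscript $A$ denote the $\mu$-average over a set $A$ with $\mu(A)>0$.
Jensen's inequality gives
\begin{equation}\label{jensen}
\psi(x,y)\ge u_A^\top y-\varphi_A-b_A^\top x+\eps\log\mu(A).
\end{equation}
Thus $J_\eps$ takes values in $(-\infty,+\infty]$. It is convex, and it is
finite somewhere by (\ref{hypY}) and Young's inequality. Adding constants to
$\varphi$ and $b$ does not change it, and we call $(\varphi,b)$
\emph{normalized} if it has zero mean. Finally we set
\[
\Delta(u,x,y):=\varphi(u)+b(u)^\top x+\psi(x,y)-u^\top y.
\]
For $\eps=0$, $\psi$ is a supremum of affine functions indexed by the support
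of the law of $(u,\varphi(u),b(u))$. It is then convex and lower semicontinuous
(lsc), and there is a set $\Omega_0$ of full $\mu$-measure such that
$\Delta\ge0$ on $\Omega_0\times\R^{N+d}$.

The following observation is also used by Kato and Wang (2026a).

\begin{lem}\label{lem:gap}
Let $J_\eps(\varphi,b)<\infty$ and $\pi\in\MI$. If $\Delta^+$ or $\Delta^-$ is
$\pi$-integrable, then so is $\Delta$, and
$\int\Delta\dd\pi=J_\eps(\varphi,b)-\int u^\top y\dd\pi$.
\end{lem}

\begin{proof}
All terms of $\Delta$ other than $b(u)^\top x$ are integrable. Conditioning on
$u$ shows that the positive and negative parts of $b(u)^\top x$ have the same
integral, and one of these integrals is finite.
\end{proof}

\subsection{Existence of dual solutions}

We use the theorem of Koml\'os (1967): a bounded sequence in $L^1$ has a
subsequence whose Ces\`aro means converge a.e.\ to an integrable function.

\begin{lem}\label{lem:compact}
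Let $(\varphi_n,b_n)$ be normalized, with $\sup_nJ_\eps(\varphi_n,b_n)<\infty$
for some $\eps>0$. Then the sequence is bounded in $L^1(\mu)$, and some
$(\varphi,b)\in L^1(\mu)$ satisfies
$J_\delta(\varphi,b)\le\limsup_nJ_\delta(\varphi_n,b_n)$ for every $\delta>0$.
\end{lem}

\begin{proof}
Taking $A=\R^d$ in (\ref{jensen}) gives $\psi_n\ge\bar u^\top y$, where
$\bar u$ is the mean of $\mu$. Hence $\int\psi_n^+\dd\nu\le C$. For general
$A$, (\ref{jensen}) then shows that
$\mu(A)\,\E\big(-(\varphi_n)_A-(b_n)_A^\top X\big)^+$ is at most
\[
\omega(A):=C\mu(A)+\E|Y|\int_A|u|\dd\mu-\eps\mu(A)\log\mu(A).
\]
The function $\omega$ is bounded and tends to $0$ with $\mu(A)$. As $\E(X)=0$,
we get $-\int_A\varphi_n\dd\mu\le\omega(A)$. So $(\varphi_n^-)$ is uniformly
integrable and $\|\varphi_n\|_1=2\|\varphi_n^-\|_1$ is bounded. By
(\ref{hypX}), $c:=\min_{|e|=1}\E(e^\top X)^+>0$, and the same estimate gives
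\[
c\,\Big|\int_Ab_n\dd\mu\Big|\le\omega(A)+\|\varphi_n\|_1 .
\]
Choosing for $A$ the set where a coordinate of $b_n$ is positive bounds
$\|b_n\|_1$.

Pass to a subsequence given by Koml\'os' theorem, with limit $(\varphi,b)$. The
averages $(\tilde\varphi_n,\tilde b_n)$ of its terms of index $n+1,\dots,2n$
also converge a.e.\ to $(\varphi,b)$. Uniform integrability of
$\tilde\varphi_n^-$ yields $\int\varphi\dd\mu\le0$. For the parameter $\delta$,
Fatou's lemma gives $\psi\le\liminf\tilde\psi_n$, and
$\tilde\psi_n\ge\bar u^\top y$. A second use of Fatou's lemma gives
$J_\delta(\varphi,b)\le\liminf J_\delta(\tilde\varphi_n,\tilde b_n)$, and we
conclude by convexity.
\end{proof}

\begin{thm}\label{thm:dual}
Assume (\ref{hypX})--(\ref{hypY}). For every $\eps\ge0$, problem (\ref{primal})
has a solution, $J_\eps$ has a minimizer $(\varphi_\eps,b_\eps)$ in $L^1(\mu)$,
and $P_\eps=\min J_\eps$. For $\eps>0$ the primal solution is unique and equals
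$\pi_\eps=e^{-\Delta_\eps/\eps}\mu\otimes\nu$, where $\Delta_\eps$ is
associated with any minimizer. The normalized minimizers for $0<\eps\le1$ form
a bounded set in $L^1(\mu)$.
\end{thm}

\begin{proof}
Let $\eps>0$. Lemma \ref{lem:compact}, applied to a minimizing sequence,
provides a minimizer. By the definition of $\psi_\eps$, the measure $\pi_\eps$
has $(x,y)$-marginal $\nu$. Perturb $(\varphi_\eps,b_\eps)$ in a bounded
direction $(\varphi',b')$. The difference quotients of $\psi_\eps(x,y)$ are
bounded by $\|\varphi'\|_\infty+\|b'\|_\infty|x|$, so we may differentiate
under the integral:
\[
\int\varphi'\dd\mu=\int\big(\varphi'(u)+b'(u)^\top x\big)\dd\pi_\eps .
\]
Hence $\pi_\eps\in\MI$. Since $te^{-t}$ is bounded on $\R_+$,
$\Delta_\eps^+\in L^1(\pi_\eps)$, and lemma \ref{lem:gap} shows that
$\KL(\pi_\eps|\mu\otimes\nu)$ is finite. If $\pi\in\MI$ has finite relative
entropy, the inequality $st\le s\log s-s+e^t$ gives
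$\Delta_\eps^-\in L^1(\pi)$. By lemma \ref{lem:gap},
\[
J_\eps(\varphi_\eps,b_\eps)-\int u^\top y\dd\pi+\eps\KL(\pi|\mu\otimes\nu)
=\eps\KL(\pi|\pi_\eps).
\]
This proves duality and uniqueness.

For $0<\eps\le\delta$ we have
$J_\delta(\varphi_\eps,b_\eps)\le P_\eps\le P_0$. Lemma \ref{lem:compact} gives
the $L^1$ bound and, along $\eps\to0$, a pair with $J_\delta(\varphi,b)\le P_0$
for all $\delta>0$. By monotone convergence $J_0(\varphi,b)\le P_0$. The
inequality $J_0\ge P_0$ follows from lemma \ref{lem:gap}, since $\Delta\ge0$
when $\eps=0$.
\end{proof}

For finitely supported marginals this is theorem 6.1 of CCDG.\footnote{Minimize
$\int\varphi\dd\mu+\int\psi\dd\nu+\eps\iint(e^{-\Delta/\eps}-1)\dd\mu\dd\nu$
with $\psi$ regarded as a free variable. Eliminating $\psi$ gives
(\ref{dual}). Eliminating $\varphi$ gives the dual of CCDG, up to the shifts
caused by their use of $\sum\pi_{ij}\log\pi_{ij}$, which differs from $\KL$ by
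a constant on $\MI$.}

\subsection{A bound which does not depend on the regressors}

Let $w(s):=c_de^{-|s|}$ be a probability density on $\R^d$. For $0<\eps\le1$,
partition $\R^d$ into the cubes $K_j:=\sqrt\eps\,(j+[0,1)^d)$,
$j\in\mathbb Z^d$, and put $w_j:=\int_{K_j}w$. Writing $C_d$ for constants
which depend only on $d$, we have
\begin{equation}\label{cube1}
-\log w_j\le\frac d2\log\frac1\eps+|s|+C_d\qquad\text{for all }s\in K_j.
\end{equation}
Since $4a^\top a'\le|a+a'|^2$, we also have
\begin{equation}\label{cube2}
(u-u')^\top(y-y')\le\frac{d\eps}4\qquad\text{if }u+y\in K_j\text{ and }
u'+y'\in K_j.
\end{equation}

\begin{prop}\label{prop:crude}
Under (\ref{hypX})--(\ref{hypY}), for $0<\eps\le1$,
\[
0\le P_0-P_\eps\le\frac{d\eps}2\log\frac1\eps
+\eps\Big(C_d+\int|u|\dd\mu+\E|Y|\Big).
\]
\end{prop}

\begin{proof}
Let $(U,X,Y)$ be optimal for $\eps=0$, let $\alpha(U):=\E(Y|U)$, and let $T$ be
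the index of the cube containing $U+\alpha(U)$. Given $(U,X,Y)$, draw $U'$ from
$\Law(U|T)$. Then $U'\sim\mu$, and $\E(X|U',T)=\E(X|T)=0$ because $T$ is a
function of $U$. So $\pi:=\Law(U',X,Y)\in\MI$. The pair $(U,U')$ is
exchangeable, and (\ref{cube2}) gives
\[
\E\big((U-U')^\top Y\big)
=\frac12\E\big((U-U')^\top(\alpha(U)-\alpha(U'))\big)\le\frac{d\eps}8 .
\]
By data processing, $\KL(\pi|\mu\otimes\nu)=I(U';(X,Y))$ is at most the Shannon
entropy of $T$, hence at most $-\E\log w_T$. It remains to use (\ref{cube1})
with $s=U+\alpha(U)$.
\end{proof}

For the discrete problem of CCDG, this bound is uniform in the sample size, the
grid size and the number of regressors.

\section{Vector ranks without specification}

\subsection{The rank}

In addition to (\ref{hypX})--(\ref{hypY}), we assume in sections 3 and 4 that
$\mu$ has a density $g$, that $Y$ has a conditional density $f(\cdot|x)$ given
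$X=x$, and that\footnote{Because first moments are finite, (\ref{hypH}) only
says that $h(U):=-\int\log g\dd\mu$ and $h(Y|X):=-\E\log f(Y|X)$ are not
$-\infty$. The regressors may be discrete, continuous or mixed.}
\begin{equation}\label{hypH}
\int|\log g|\dd\mu+\E|\log f(Y|X)|<\infty .
\end{equation}

We say that a convex function $F$ is twice differentiable at $y$ if it is
finite near $y$ and has a second order Taylor expansion there. We need two
classical facts.
\begin{itemize}
\item By Alexandrov's theorem, this holds at Lebesgue-a.e.\ point where $F$ is
finite. At any point $y$ where it holds, the subgradients at $y'$ equal
$\nabla F(y)+D^2F(y)(y'-y)+o(|y'-y|)$ (Villani (2009), theorem 14.25).
\item Let $f_0$ be a probability density such that $D^2F$ exists and is
invertible $f_0$-a.e. Then the image of $f_0$ by $\nabla F$ has a density
$f_1$, and
\begin{equation}\label{jacobian}
f_1(\nabla F)\det D^2F=f_0\qquad f_0\text{-a.e.}
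\end{equation}
This is lemma 5.5.3 of Ambrosio, Gigli and Savar\'e (2008). It applies because
$\nabla F$ is injective where $D^2F$ is invertible, $F$ being affine between
two points with the same gradient.
\end{itemize}

From now on $(\varphi,b)$ is a fixed minimizer of $J_0$, with its $\psi$,
$\Delta$ and $\Omega_0$. Define\footnote{As $\psi$ is lsc, $G$ is an increasing
limit of upper semicontinuous functions, hence Borel. Its derivatives and those
of $\psi$ are Borel as limits of difference quotients.}
\[
G(x,u):=\sup_y\{u^\top y-\psi(x,y)\},\qquad
D(u,x,y):=G(x,u)+\psi(x,y)-u^\top y .
\]
We discard the $m$-null set of $x$ for which $\psi(x,\cdot)\equiv+\infty$. For
$u\in\Omega_0$,
\begin{equation}\label{domination}
G(x,u)\le\varphi(u)+b(u)^\top x,\qquad\text{and thus}\qquad 0\le D\le\Delta .
\end{equation}
Since $\psi(X,Y)$ is finite and $Y$ has a conditional density, $\psi(X,\cdot)$
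is almost surely twice differentiable at $Y$. Put
\[
U:=\nabla_y\psi(X,Y),\qquad S:=D^2_y\psi(X,Y).
\]
By lemma \ref{lem:gap}, every solution of (\ref{primal}) for $\eps=0$ is
concentrated on $\{\Delta=D=0\}$, where $u\in\partial_y\psi(x,y)$. The only
solution is therefore $\Law(U,X,Y)$. We call $U$ the rank. At this stage $S$
could be singular.

\subsection{A Laplace bound}

The next two lemmas are proved in the appendix. In both, $F$ is a proper lsc
convex function on $\R^d$ and $D_F(u,y):=F^*(u)+F(y)-u^\top y$.

\begin{lem}\label{lem:laplace}
Let $F$ be twice differentiable at $y$, with gradient $u$ and Hessian $S$, and
put $D_\eps(z):=D_F(u+\sqrt\eps z,y)/\eps$. There is $C$ such that
$D_\eps(z)\ge|z|-C$ for all $z$ and all small $\eps$. If $S$ is singular,
$D_\eps\to+\infty$ a.e. Otherwise $D_\eps(z)\to\frac12z^\top S^{-1}z$ locally
uniformly, so that $F^*$ is twice differentiable at $u$ with gradient $y$ and
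Hessian $S^{-1}$.
\end{lem}

\begin{lem}\label{lem:minty}
For every $\eps>0$,
$\iint e^{-D_F(u,y)/\eps}w(u)w(y)\dd u\dd y\le c_d(\pi\eps)^{d/2}$.
\end{lem}

We compare $\pi_\eps$ with the probability measure
\[
\tilde\pi_\eps:=\frac{e^{-D(u,x,y)/\eps}w(u)}{A_\eps(x,y)}\dd u\dd\nu(x,y),
\qquad A_\eps(x,y):=\int e^{-D(u,x,y)/\eps}w(u)\dd u .
\]
By (\ref{domination}), $0<A_\eps\le1$ $\nu$-a.e. We also set
\[
L_\eps:=\frac{P_\eps-P_0}{\eps}-\frac d2\log(2\pi\eps)+h(U).
\]

\begin{prop}\label{prop:upper}
The variable $\log\det S$ is integrable, and
\begin{equation}\label{upper}
\limsup_{\eps\to0}\big(L_\eps+\KL(\pi_\eps|\tilde\pi_\eps)\big)
\le\frac12\E\log\det S .
\end{equation}
\end{prop}

\begin{proof}
We have
\[
\log\frac{\mathrm d\pi_\eps}{\mathrm d\tilde\pi_\eps}
=\log\frac{\mathrm d\pi_\eps}{\mathrm d(\mu\otimes\nu)}+\frac D\eps
+\log\frac gw+\log A_\eps .
\]
The first three terms on the right are $\pi_\eps$-integrable. So is the last,
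since it is nonpositive and a relative entropy is nonnegative. Moreover
$\int D\dd\pi_\eps\le\int\Delta\dd\pi_\eps=P_0-\int u^\top y\dd\pi_\eps$.
Integration therefore gives
\[
L_\eps+\KL(\pi_\eps|\tilde\pi_\eps)\le\E\log a_\eps,\qquad
a_\eps:=\frac{A_\eps(X,Y)}{(2\pi\eps)^{d/2}w(U)} .
\]
Lemma \ref{lem:laplace} and dominated convergence show that
$a_\eps\to(\det S)^{1/2}$ almost surely. Let $\zeta:=w(U)w(Y)/f(Y|X)$. Then
$\log\zeta$ is integrable, and $\E(a_\eps\zeta)\le c_d$ by lemma
\ref{lem:minty} applied to each $\psi(x,\cdot)$. Since
$\log^+a_\eps\le\log^+(a_\eps\zeta)+|\log\zeta|$, the variables $\log^+a_\eps$
are uniformly integrable. Hence $\log^+\det S$ is integrable, and Fatou's lemma
gives (\ref{upper}) with a right-hand side in $[-\infty,\infty)$. Finally,
$L_\eps$ is bounded below for $\eps\le1$ by proposition \ref{prop:crude}, so
this right-hand side is finite.
\end{proof}

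\subsection{An information inequality}

Let $Q(x,u):=\nabla_uG(x,u)$ and $H(x,u):=D^2_uG(x,u)$ where these exist, and
$0$ elsewhere. We now know that $S$ is invertible. By lemma \ref{lem:laplace},
$G(X,\cdot)$ is almost surely twice differentiable at $U$, and
\[
Y=Q(X,U),\qquad H:=H(X,U)=S^{-1}.
\]

\begin{thm}\label{thm:info}
Assume (\ref{hypX}), (\ref{hypY}) and (\ref{hypH}). The rank $U$ has a
conditional density $\rho(\cdot|x)$ given $X=x$, with $\log\rho(U|X)$
integrable. The vector $\E(Y|U)$ has a density of finite entropy, and
\begin{equation}\label{info}
I(U;X)=h(U)-h(Y|X)+\E\log\det H\le h(\E(Y|U))-h(Y|X).
\end{equation}
\end{thm}

\begin{proof}
Apply (\ref{jacobian}) to $\psi(x,\cdot)$ and $f(\cdot|x)$. This gives the
existence of $\rho$ and the relation
$\log\rho(U|X)=\log f(Y|X)+\log\det H$. The equality in (\ref{info}) follows,
since $I(U;X)=\E\log\rho(U|X)+h(U)$.

Choose a Borel set $\Omega_1\subset\Omega_0$ of full $\mu$-measure such that,
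conditionally on $U=u\in\Omega_1$, the vector $(X,Y)$ is integrable, $X$ is
centered, and the almost sure statements above hold. Let
$\alpha(u):=\E(Y|U=u)$. For $u,u'\in\Omega_1$, conditionally on $U=u$,
(\ref{domination}) and $\Delta(u,X,Y)=0$ give
\[
\varphi(u')+b(u')^\top X\ge G(X,u')
=\varphi(u)+b(u)^\top X+(u'-u)^\top Y+D(u',X,Y).
\]
Mean independence removes $b$ when we take expectations:
\begin{equation}\label{convexity}
\varphi(u')-\varphi(u)-\alpha(u)^\top(u'-u)\ge\E\big(D(u',X,Y)\,|\,U=u\big)\ge0 .
\end{equation}
So $\varphi$ agrees on $\Omega_1$ with the convex function
$\bar\varphi:=\sup_{u\in\Omega_1}\{\varphi(u)+\alpha(u)^\top(\cdot-u)\}$, and
$\alpha(u)\in\partial\bar\varphi(u)$.

Now $\mu$-a.e.\ $u\in\Omega_1$ is a Lebesgue density point of $\Omega_1$ at
which $\bar\varphi$ is twice differentiable. For such a $u$ and any $z$, there
are $t_n\downarrow0$ and $z_n\to z$ with $u+t_nz_n\in\Omega_1$. Take this point
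as $u'$ in (\ref{convexity}), divide by $t_n^2$ and use Fatou's lemma. We
obtain
\[
D^2\bar\varphi(u)\ge\E(H\,|\,U=u)>0
\]
in the sense of symmetric matrices. By (\ref{jacobian}),
$\alpha(U)=\nabla\bar\varphi(U)$ has a density, and concavity of $\log\det$
gives
\[
h(\alpha(U))=h(U)+\E\log\det D^2\bar\varphi(U)\ge h(U)+\E\log\det H .
\]
The left side is at most $-\E\log w(\alpha(U))<\infty$.
\end{proof}

By (\ref{domination}), $G(x,\cdot)$ is differentiable $\mu$-a.e. The map
$Q(x,\cdot)$ is the fitted conditional vector quantile, and the image
$\hat\nu(\cdot|x)$ of $\mu$ by this map is the fitted conditional law. If
$I(U;X)=0$, it is the true law $\nu(\cdot|x)$, and
$G(x,u)=\varphi(u)+b(u)^\top x$ holds $m\otimes\mu$-a.e.; this is the specified
case. In general we have the following comparison.\footnote{Spady and Stouli
(2018) prove a comparison in the same spirit between mean-variance regression
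and least squares.}

\begin{coro}\label{coro:oracle}
For every $d\times N$ matrix $\Gamma$ and every log-concave density $\eta$ on
$\R^d$,
\[
\E\KL\big(\nu(\cdot|X)\,\big|\,\hat\nu(\cdot|X)\big)\le I(U;X)
\le\E\log\frac{f(Y|X)}{\eta(Y-\Gamma X)} .
\]
\end{coro}

\begin{proof}
The map $Q(x,\cdot)$ sends $\rho(\cdot|x)$ to $\nu(\cdot|x)$, so the first
inequality is data processing. Since $\alpha(U)=\E(Y-\Gamma X|U)$, the
inequalities of Gibbs and Jensen give
$h(\alpha(U))\le-\E\log\eta(\alpha(U))\le-\E\log\eta(Y-\Gamma X)$. Combine this
with (\ref{info}).
\end{proof}

\section{Vanishing regularization: value, plan, coefficients}

\subsection{The common value of the primal and the dual}

To match (\ref{upper}), we perturb the rank without changing the law of
$(U,X)$, so that mean independence holds exactly. The construction uses the
Metropolis symmetrization of a Gaussian kernel.

\begin{thm}\label{thm:main}
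Assume (\ref{hypX}), (\ref{hypY}) and (\ref{hypH}). As $\eps\to0$, the common
value $P_\eps=\min J_\eps$ of the RVQR problem and its dual satisfies
\[
P_\eps=P_0+\frac{d\eps}2\log(2\pi\eps)
-\frac\eps2\Big(h(U)+h(Y|X)+I(U;X)\Big)+o(\eps),
\]
where $0\le I(U;X)\le h(\E(Y|U))-h(Y|X)<\infty$. Moreover
$\KL(\pi_\eps|\tilde\pi_\eps)\to0$.
\end{thm}

\begin{proof}
By (\ref{upper}) and (\ref{info}), it suffices to prove
\begin{equation}\label{lower}
\liminf_{\eps\to0}L_\eps\ge-\frac12\E\log\det H .
\end{equation}
Choose a finite version of $\rho$ which vanishes unless $G(x,\cdot)$ is twice
differentiable at $u$ with invertible Hessian. We omit $x$ from the notation.
Integrals written without a differential are over all the variables, with $m$
as the measure in $x$.

\emph{Step 1: the Gaussian part.} When $\rho(u)\rho(v)>0$, define
\begin{align*}
B(u,v)&:=G(u)-G(v)-Q(v)^\top(u-v),\\
k(u|v)&:=\frac{(\det H(v))^{1/2}}{(2\pi\eps)^{d/2}}
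\exp\Big(-\frac1\eps\max\Big\{B(u,v),\tfrac12(u-v)^\top H(v)(u-v)\Big\}\Big),\\
\sigma(u,v)&:=\min\{\rho(v)k(u|v),\ \rho(u)k(v|u)\},
\end{align*}
and let $\sigma:=0$ otherwise. Note that
\begin{equation}\label{Bsym}
B(u,v)+B(v,u)=(u-v)^\top(Q(u)-Q(v)).
\end{equation}
Since $k(\cdot|v)$ lies below a Gaussian density,
$r(v):=\rho(v)-\int\sigma(u,v)\dd u$ belongs to $[0,\rho(v)]$.

Almost every $v$ with $\rho(v)>0$ is a point of approximate continuity of
$\rho$ and $H$. Fix such a $v$ and write $u=v+\sqrt\eps z$. Then
$\rho(u)\to\rho(v)$ and $H(u)\to H(v)$ locally in measure in $z$. By the
expansions of $G$ and $Q$ at $v$ and (\ref{Bsym}), both $B(u,v)/\eps$ and
$B(v,u)/\eps$ tend to $\frac12z^\top H(v)z$. So
$\eps^{d/2}\sigma(v+\sqrt\eps z,v)$ tends locally in measure to $\rho(v)$ times
the density of $\mathcal N(0,H(v)^{-1})$. Fatou's lemma gives $r(v)\to0$. By
dominated convergence,
\begin{equation}\label{rest}
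\theta:=\int r\to0,\qquad\text{and}\qquad\int r\,|F|\to0\quad
\text{whenever }\E|F(X,U)|<\infty .
\end{equation}
On $\{\sigma>0\}$, the bound $\sigma\le\rho(v)k(u|v)$ gives
\[
\frac{B(u,v)}\eps+\log\frac{\sigma(u,v)}{\rho(u)\rho(v)}
\le-\frac d2\log(2\pi\eps)+\frac12\log\det H(v)-\log\rho(u).
\]
Both marginals of $\sigma$ equal $\rho-r$. By (\ref{rest}), with
$h(U|X):=-\E\log\rho(U|X)$,
\begin{equation}\label{part1}
\begin{split}
\int\sigma\Big(\frac B\eps+\log\frac\sigma{\rho\otimes\rho}\Big)
\le{}&-(1-\theta)\frac d2\log(2\pi\eps)\\
&+\frac12\E\log\det H+h(U|X)+o(1).
\end{split}
\end{equation}

\emph{Step 2: the remaining mass.} For each $x$, let
\[
R_j:=\{v:\rho(v)>0,\ v+Q(v)\in K_j\},\qquad r_j:=\int_{R_j}r(v)\dd v .
\]
Put $\lambda(u,v):=r(u)r(v)/r_j$ on $R_j\times R_j$ when $r_j>0$, and
$\lambda:=0$ elsewhere. This function is symmetric with marginals $r$. By
(\ref{Bsym}) and (\ref{cube2}), $\int\lambda B\le d\eps\theta/8$. On
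$R_j\times R_j$ we have $\lambda/(\rho\otimes\rho)\le1/r_j$. If $\theta>0$,
Gibbs' inequality for the probability measures $\theta^{-1}r_j(x)\dd m(x)$ and
$w_j\dd m(x)$, followed by (\ref{cube1}), yields
\begin{align*}
\int\lambda\log\frac\lambda{\rho\otimes\rho}
&\le\int\sum_jr_j\log\frac1{\theta w_j}\dd m\\
&\le\theta\Big(\log\frac1\theta+\frac d2\log\frac1\eps+C_d\Big)
+\int r(v)\,|v+Q(v)| .
\end{align*}
Since $\E|U+Y|<\infty$, (\ref{rest}) gives the following bound, which is
trivial if $\theta=0$:
\begin{equation}\label{part2}
\int\lambda\Big(\frac B\eps+\log\frac\lambda{\rho\otimes\rho}\Big)
\le-\theta\,\frac d2\log(2\pi\eps)+o(1).
\end{equation}

\emph{Step 3: conclusion.} Let $(U',U)$ have conditional density
$\sigma+\lambda$ given $X$, and $Y=Q(X,U)$. Then $(U',X)$ has the law of
$(U,X)$, so $\pi:=\Law(U',X,Y)\in\MI$. As $G(X,U)=U^\top Y-\psi(X,Y)$ is
integrable,
\[
P_0-\int u^\top y\dd\pi=\E\big((U-U')^\top Y\big)=\int(\sigma+\lambda)B .
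\]
Data processing and the chain rule give
\[
\KL(\pi|\mu\otimes\nu)\le I(U';(X,U))
=I(U;X)+\int(\sigma+\lambda)\log\frac{\sigma+\lambda}{\rho\otimes\rho}.
\]
By the log-sum inequality with weights $1-\theta$ and $\theta$, the last
integral is at most
\[
\int\sigma\log\frac\sigma{\rho\otimes\rho}
+\int\lambda\log\frac\lambda{\rho\otimes\rho}
-(1-\theta)\log(1-\theta)-\theta\log\theta .
\]
We add (\ref{part1}) and (\ref{part2}), in which the terms in $\theta\log\eps$
cancel, and use $I(U;X)+h(U|X)=h(U)$. This gives
\[
\frac{P_0-P_\eps}\eps\le h(U)-\frac d2\log(2\pi\eps)+\frac12\E\log\det H+o(1),
\]
which is (\ref{lower}).
\end{proof}

\subsection{The primal solution}

Let $Z\sim\mathcal N(0,I_d)$ be independent of $(X,Y)$, and set
\[
U_\eps:=U+\sqrt\eps\,H^{-1/2}Z,\qquad Y_\eps:=Q(X,U_\eps).
\]

\begin{coro}\label{coro:gauss}
The total variation distances from $\pi_\eps$ to $\Law(U_\eps,X,Y)$ and to
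$\Law(U,X,Y_\eps)$ tend to $0$. Moreover,\footnote{For transport without
regressors, compare Malamut and Sylvestre (2025).}
$P_0-\int u^\top y\dd\pi_\eps=d\eps/2+o(\eps)$.
\end{coro}

\begin{proof}
By Pinsker's inequality, $\pi_\eps-\tilde\pi_\eps\to0$ in total variation. By
lemma \ref{lem:laplace}, the conditional density of $(u-U)/\sqrt\eps$ under
$\tilde\pi_\eps$, given $(X,Y)$, almost surely converges in $L^1$ to that of
$\mathcal N(0,S)$. This proves the first claim. The law of $(X,U_\eps,U)$
dominates the measure with density $\sigma$, which has mass $1-\theta$ and is
symmetric in $(u,v)$. It is therefore asymptotic in total variation to the law
of $(X,U,U_\eps)$. The map $(x,u,v)\mapsto(u,x,Q(x,v))$ now gives the second
claim.

Let $s_\eps:=P_0-\int u^\top y\dd\pi_\eps$. Testing the problem with parameter
$t\eps$ on $\pi_\eps$ gives
\[
\Big(1-\frac1t\Big)\frac{s_\eps}\eps\le\frac{P_{t\eps}-P_0}{t\eps}
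-\frac{P_\eps-P_0}\eps\longrightarrow\frac d2\log t .
\]
Letting $t\downarrow1$ and $t\uparrow1$ shows that $s_\eps/\eps\to d/2$.
\end{proof}

\subsection{The dual solution and the regression coefficients}

In this paragraph we also assume
\begin{equation}\label{hypexp}
\E\big(e^{s|X|}\big)<\infty\qquad\text{for all }s>0 .
\end{equation}
Let $O$ be the interior of the convex hull of the support of $\mu$, so that
$\mu(O)=1$. We take $(\varphi_\eps,b_\eps)$ normalized and write $\pi_\eps^u$
for the conditional law of $(x,y)$ given $u$ under $\pi_\eps$. The smoothness
argument below is that of Kato and Wang (2026a) for compact supports.

\begin{lem}\label{lem:ols}
For $\eps>0$, the potentials $\varphi_\eps$ and $b_\eps$ have smooth versions
on $O$, and $\varphi_\eps$ is convex. Put $\alpha_\eps:=\nabla\varphi_\eps$,
$\beta_\eps:=Db_\eps^\top$ and $e_\eps:=y-\alpha_\eps(u)-\beta_\eps(u)x$. Then
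\begin{equation}\label{ols}
\int e_\eps\dd\pi_\eps^u=0,\quad\int e_\eps x^\top\dd\pi_\eps^u=0,\quad
\int|e_\eps|^2\dd\pi_\eps^u=\eps\tr D^2\varphi_\eps(u).
\end{equation}
The family $(\tr D^2\varphi_\eps)_{0<\eps\le1}$ is bounded in
$\mu$-probability.
\end{lem}

\begin{proof}
Every point of $O$ is interior to the convex hull of finitely many barycenters
$u_{A_i}$: take for $A_i$ small balls around suitable points of the support.
For $u$ in this hull, (\ref{jensen}) gives
$\psi_\eps(x,y)\ge u^\top y-C(1+|x|)$. By (\ref{hypexp}), the convex function
\[
\Lambda(u,c):=\eps\log\int e^{[u^\top y-c^\top x-\psi_\eps(x,y)]/\eps}\dd\nu
\]
is finite on $O\times\R^N$, hence smooth there. By (\ref{hypX}),
$\Lambda(u,\cdot)$ is coercive with positive definite Hessian, so its minimizer
is unique and smooth in $u$. The condition $\pi_\eps\in\MI$ says that, for
$\mu$-a.e.\ $u$, this minimizer is $b_\eps(u)$ and the minimum is
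$\varphi_\eps(u)$. This gives the smooth versions and the convexity.

For these versions, $\int e^{-\Delta_\eps/\eps}\dd\nu=1$ and
$\int xe^{-\Delta_\eps/\eps}\dd\nu=0$ on $O$, and
$\nabla_u\Delta_\eps=-e_\eps$. Differentiating both identities once gives the
first two relations in (\ref{ols}). Differentiating the first identity twice
gives the third, because the term $\sum_kx_kD^2b_{\eps,k}(u)$ has zero mean.

Finally, $\varphi_\eps(u_{A_i})\le\|\varphi_\eps\|_1/\mu(A_i)$ by Jensen's
inequality. By theorem \ref{thm:dual}, the $\varphi_\eps$ are thus locally
uniformly bounded above on $O$. The $L^1$ bound also bounds from below their
maxima over a fixed compact set of positive $\mu$-measure. By convexity they
are locally uniformly bounded. Integration by parts against a cutoff function
shows that the nonnegative functions $\tr D^2\varphi_\eps$ are bounded in
$L^1_{\rm loc}(O)$. Since $\mu$ has a density, the last claim follows.
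\end{proof}

Thus $\alpha_\eps(u)$ and $\beta_\eps(u)$ are least squares coefficients under
$\pi_\eps^u$, with residuals on the scale $\sqrt\eps$. At the exact rank $U$,
the residuals are of smaller order.

\begin{thm}\label{thm:coef}
Assume (\ref{hypX}), (\ref{hypY}), (\ref{hypH}) and (\ref{hypexp}). Then
\begin{equation}\label{coef}
\frac1\eps\,\E\big(|Y-\alpha_\eps(U)-\beta_\eps(U)X|^2\,\big|\,U\big)\to0
\qquad\text{in probability}.
\end{equation}
In particular $(\alpha_\eps-\alpha)/\sqrt\eps\to0$ in $\mu$-probability, where
$\alpha(U)=\E(Y|U)$. If $m$ charges no hyperplane, then
$\beta(U):=\E(YX^\top|U)\,\E(XX^\top|U)^{-1}$ is well defined, and
$(\beta_\eps-\beta)/\sqrt\eps\to0$ in $\mu$-probability.
\end{thm}

\begin{proof}
Let $m_u:=\Law(X|U=u)$, which has a finite second moment for $\mu$-a.e.\ $u$.
Put
\[
\delta_\eps(x,u):=\frac{Q(x,u)-\alpha_\eps(u)-\beta_\eps(u)x}{\sqrt\eps},\qquad
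t_\eps(u):=\|\delta_\eps(\cdot,u)\|_{L^2(m_u)}\in[0,\infty].
\]
We must show that $t_\eps\to0$ in $\mu$-probability, and it is enough to do so
along a subsequence of any given sequence $\eps\to0$. The laws $\pi_\eps$ and
$\Law(U,X,Y_\eps)$ have the same first marginal. By corollary \ref{coro:gauss},
we may thus assume that for $\mu$-a.e.\ $u$,
\begin{equation}\label{condTV}
\pi_\eps^u-\Law(X,Y_\eps\,|\,U=u)\to0\qquad\text{in total variation}.
\end{equation}
Given $(X,Y)$, the vector $U_\eps$ has a density. So almost surely, along the
sequence, it is eventually a point of differentiability of $G(X,\cdot)$, and
\begin{equation}\label{xi}
\xi_\eps:=(Y_\eps-Y)/\sqrt\eps\to\xi:=H^{1/2}Z .
\end{equation}
The functions $M_\eps(u):=\tr D^2\varphi_\eps(u)+\int|x|^4\dd\pi_\eps^u$ are
bounded in $\mu$-probability, by lemma \ref{lem:ols} and because the second
term has mean $\E|X|^4$.

Fix $u$ for which (\ref{condTV}) holds and (\ref{xi}) holds conditionally on
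$U=u$. We claim that $t_\eps(u)\to0$ along every subsequence on which
$M_\eps(u)$ is bounded. We may extract further subsequences, so assume that the
law of $(x,e_\eps/\sqrt\eps)$ under $\pi_\eps^u$ converges weakly to some
$\Pi$. The two coordinates are bounded in $L^4$ and $L^2$, and their product in
$L^{4/3}$. By (\ref{ols}), the second coordinate is square integrable under
$\Pi$ and orthogonal to all affine functions of the first. By (\ref{condTV}),
conditionally on $U=u$,
\[
(X,\ \delta_\eps(X,u)+\xi_\eps)\to\Pi\qquad\text{in law}.
\]
Hence $\delta_\eps(\cdot,u)$ is bounded in $m_u$-probability.

Let $\mathcal A_u\subset L^2(m_u;\R^d)$ be the space of affine maps. Being
finite dimensional, it is closed for convergence in probability, and on it this
topology is that of the norm. Since $\sqrt\eps\,\delta_\eps(\cdot,u)\to0$ in
probability, $Q(\cdot,u)\in\mathcal A_u$. So $\delta_\eps(\cdot,u)$ is a
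bounded sequence in $\mathcal A_u$, and we may assume that it converges in norm
to some $\delta\in\mathcal A_u$. Then $(X,\delta(X)+\xi)\sim\Pi$. In particular
$\xi$ is square integrable, and it has zero mean given $X$ by symmetry. Thus
$\delta$ is orthogonal to $\mathcal A_u$, so $\delta=0$. This proves the claim.

For each $M$ it follows that $\min(t_\eps,1)\mathbf 1_{\{M_\eps\le M\}}\to0$
$\mu$-a.e. Integrating and letting $M\to\infty$ proves (\ref{coef}). It also
shows that $\E(|Y|^2|U)$ is finite. The other statements follow from the
Cauchy--Schwarz inequality and the identities
\[
\frac{\alpha-\alpha_\eps}{\sqrt\eps}=\int\delta_\eps\dd m_u,\qquad
\frac{\beta-\beta_\eps}{\sqrt\eps}\int xx^\top\dd m_u
=\int\delta_\eps\,x^\top\dd m_u .
\]
Indeed $I(U;X)<\infty$ implies $m_u\ll m$ for $\mu$-a.e.\ $u$, so that
$\int xx^\top\dd m_u$ is invertible when $m$ charges no hyperplane.
\end{proof}

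\section{Back to shape-constrained quantile regression}

Let $d=1$ and let $\mu$ be uniform on $[0,1]$. As in CCDG, conditioning on
$(X,Y)$ reduces (\ref{shape}) to families $V_t$ which are functions of $(X,Y)$.
We take them right-continuous in $t$; this changes each $V_t$ only on a null
set, since $\E(V_t)$ is continuous. Under the constraints of (\ref{shape}),
consider
\begin{equation}\label{shapeeps}
\max\ \int_0^1\E(V_tY)\dd t
-\eps\,\E\int_0^1(-\partial_tV_t)\log(-\partial_tV_t)\dd t .
\end{equation}
For $\eps>0$, the penalty is infinite unless $t\mapsto V_t$ is almost surely
absolutely continuous. In the next statement $Q(x,\cdot)$ is the right
derivative of $G(x,\cdot)$ on $(0,1)$, and $\Phi$ is the standard normal
distribution function.

\begin{thm}
Assume (\ref{hypX}) and $\E|Y|<\infty$. For every $\eps\ge0$, the formula
$V_t=\pi(u>t\,|\,X,Y)$ is a bijection between the admissible sets of
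(\ref{primal}) and (\ref{shapeeps}) which preserves the objective. If moreover
$Y$ has a conditional density with $h(Y|X)>-\infty$, then:
\begin{itemize}
\item the unique solution of (\ref{shape}) is $V_t=\mathbf 1_{\{Y>Q(X,t)\}}$,
and for every $\Gamma$ and every log-concave density $\eta$,
\[
\E\sup_{0<t<1}\big|\PP(Y\le Q(X,t)\,|\,X)-t\big|^2\le\frac12I(U;X)
\le\frac12\E\log\frac{f(Y|X)}{\eta(Y-\Gamma X)};
\]
\item the value of (\ref{shapeeps}) minus that of (\ref{shape}) equals
\[
\frac\eps2\big(\log(2\pi\eps)-h(Y|X)-I(U;X)\big)+o(\eps);
\]
\item the unique solution $V^\eps$ of (\ref{shapeeps}) satisfies
\[
\E\sup_{0<t<1}\big|V^\eps_t-\Phi\big((U-t)\sqrt{H/\eps}\big)\big|\to0 .
\]
\end{itemize}
\end{thm}

\begin{proof}
An admissible family has $V_0=1$ and $V_1=0$ almost surely. So $1-V_t$ is the
conditional distribution function of $u$ under a unique law $\pi$ with
$(x,y)$-marginal $\nu$. The constraints read $\pi(u>t)=1-t$ and
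$\int_{\{u>t\}}x\dd\pi=0$ for all $t$, which means $\pi\in\MI$. By Fubini's
theorem the linear term is $\int uy\dd\pi$, and the penalty is
$\eps\KL(\pi|\mu\otimes\nu)$.

By section 3, the unique solution for $\eps=0$ is therefore
$\mathbf 1_{\{U>t\}}$. The function $Q(X,\cdot)$ is nondecreasing, equals $Y$
at $U$ and has derivative $H>0$ there, so $\{U>t\}=\{Y>Q(X,t)\}$. The coverage
bound follows from Pinsker's inequality for $\rho(\cdot|x)$ and $\mu$, and from
corollary \ref{coro:oracle}. The last two points are theorem \ref{thm:main},
with $h(U)=0$, and corollary \ref{coro:gauss}.
\end{proof}

The equality of the values at $\eps=0$ is the theorem of section 4 of CCDG.

\section{Illustrations}

\textbf{A specified model.} Let $d=1$ and $\mu=\mathcal N(0,1)$, and let
$(X,Y)$ be nondegenerate Gaussian with residual variance $\tau^2$. By theorem
3.1 of Kato and Wang (2026a), $\pi_\eps$ is Gaussian and the covariance of $u$
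and $y$ is $c_\eps=(\tau^2+\eps^2/4)^{1/2}-\eps/2$. Hence
\[
P_\eps=c_\eps+\frac\eps2\log\Big(1-\frac{c_\eps^2}{\tau^2}\Big)
=\tau+\frac\eps2\Big(\log\frac\eps\tau-1\Big)+o(\eps).
\]
This agrees with (\ref{expansion}), since $I(U;X)=0$ and
$h(U)+h(Y|X)=\log(2\pi e\tau)$.

\textbf{A misspecified model.} Let $Y\sim\mu$ be uniform on $[0,1]$, and cut
$[0,1]$ into intervals of lengths $p_1,\dots,p_k$. When $Y$ is in the $j$-th
interval, let $X=\pm j$ with an independent fair sign. Then $\E(X|Y)=0$, so
$U=Y$ by the Cauchy--Schwarz inequality, and
\[
I(U;X)=-h(Y|X)=-\sum_jp_j\log p_j .
\]
This can be any nonnegative number, so the term $I(U;X)$ cannot be dropped from
(\ref{expansion}). Equality holds in (\ref{infointro}), and in both
inequalities of corollary \ref{coro:oracle} with $\Gamma=0$ and
$\eta=\mathbf 1_{[0,1]}$. These bounds are thus sharp at every value of
$I(U;X)$.

\section*{Appendix}

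\subsection*{Proof of Lemma \ref{lem:laplace}}

The function $D_\eps$ is the Legendre transform of
\[
F_\eps(k):=\big(F(y+\sqrt\eps k)-F(y)-\sqrt\eps\,u^\top k\big)/\eps,
\]
which tends to $\frac12k^\top Sk$ locally uniformly. Restricting the supremum
to $|k|\le1$ gives $D_\eps(z)\ge|z|-C$. Testing with each fixed $k$ gives
\[
\liminf_{\eps\to0}D_\eps(z)\ge\sup_k\{z^\top k-\tfrac12k^\top Sk\},
\]
which is $+\infty$ outside the range of $S$. Now let $S$ be invertible and let
$z$ stay in a bounded set. Choose $M$ with $z^\top k-\frac12k^\top Sk\le-1$ for
$|k|=M$. For small $\eps$, the concave function $z^\top k-F_\eps(k)$ is
negative on this sphere and vanishes at $0$. Its supremum may therefore be
taken over $|k|\le M$, where the convergence is uniform. \qed

\subsection*{Proof of Lemma \ref{lem:minty}}

We follow Carlier, Pegon and Tamanini (2023). For $s\in\R^d$, let $y_s$
minimize $F(y)+\frac12|y-s|^2$, so that $u_s:=s-y_s\in\partial F(y_s)$. If
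$u+y=s$, the subgradient inequalities for $F$ at $y_s$ and for $F^*$ at $u_s$
give
\[
D_F(u,y)\ge-(u-u_s)^\top(y-y_s)=|u-u_s|^2 .
\]
Also $w(u)w(y)\le c_dw(s)$. In the variables $(u,s)$, the integral is therefore
at most $c_d\iint w(s)e^{-|u-u_s|^2/\eps}\dd u\dd s=c_d(\pi\eps)^{d/2}$. \qed

\end{document}
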